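# Trust-Region SQP with Exact Hessians and Unsafeguarded Multipliers: Convergence for Generic Constraints and Failure in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for equality constrained optimization evaluates the Hessian of the Lagrangian at the multiplier of the previous subproblem. Global convergence theories assume that the resulting matrices are bounded. We ask whether this can be proved when the iterates stay in a compact convex set on which the constraint gradients are independent.

For generic constraints it can, if the merit function is the $\ell_2$ penalty function and the trust-region steps give a fraction of Cauchy decrease in the linearized constraints and a fraction of optimal tangential decrease. For every $C^2$ objective the multipliers are then bounded, and an $\epsilon$-stationary point is found in $O(\epsilon^{-2})$ iterations.

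In general it cannot. We construct regular polynomial constraints, whose feasible set is a line, such that for every $C^2$ objective the multipliers diverge from an open set of primal-dual starting points. The iterates approach a fixed two-point cycle, while standard penalty, filter and funnel tests accept every Newton step. For El-Alem's version of the Celis-Dennis-Tapia algorithm, with exact Hessians and a large enough initial radius, failure occurs on an open set of constraints.

**Key words.** Trust region, sequential quadratic programming, exact Hessian, multiplier estimate, global convergence, genericity.

**Abbreviated title.** Trust-region SQP with exact Hessians.

**AMS(MOS) subject classification.** 65K05, 90C30, 90C55

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{EQ}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are twice continuously differentiable. Its Lagrangian is $l(x,\lambda)=f(x)+\lambda^Th(x)$. We write $A(x)$ for the matrix with columns $\nabla h_i(x)$, and $P(x)$ for the orthogonal projector onto the null space of $A(x)^T$. A point where $A$ has full column rank is stationary exactly when

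$$\pi(x)=\|P(x)\nabla f(x)\|+\|h(x)\|$$

vanishes.

Sequential quadratic programming (SQP) takes its step $s_k$ from the subproblem

$$\text{minimize } q_k(s)=\nabla f_k^Ts+\tfrac12 s^TB_ks\quad\text{subject to } h_k+A_k^Ts=0. \tag{QP}$$

In Newton's method the matrix is the exact Hessian,

$$B_k=\nabla^2f_k+H(x_k,\lambda_k),\qquad H(x,\lambda)=\sum_i\lambda_i\nabla^2h_i(x), \tag{1.1}$$

and the new multiplier is that of (QP),

$$\lambda_{k+1}=-(A_k^TA_k)^{-1}A_k^T(\nabla f_k+B_ks_k). \tag{1.2}$$

With $x_{k+1}=x_k+s_k$, we call this the *pure SQP iteration*. The multiplier determines the matrix, and the matrix determines the next multiplier. It is not clear that a globalization strategy keeps this loop stable.

El-Alem (1988) proved global convergence of the trust-region algorithm of Celis, Dennis and Tapia (1985), using (1.2) and assuming that $\{B_k\}$ is bounded. He pointed out that for exact Hessians this is a strong assumption, because it generally requires bounded multipliers. The same assumption is made by Byrd, Schnabel and Shultz (1987), Powell and Yuan (1991), and Dennis, El-Alem and Maciel (1997). It appears in the filter theories of Fletcher, Leyffer and Toint (2002) and Wächter and Biegler (2005), and in the funnel theory of Kiessling, Leyffer and Vanaret (2024).

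The difficulty can be avoided by changing the method. One may truncate the multipliers, or use least-squares estimates as Dimou and O'Neill (2026) do. For unconstrained problems, Powell (1984) allowed $\|B_k\|$ to grow linearly in $k$, but (1.1) and (1.2) can produce geometric growth. We know of no published result that settles the question for trust-region methods that use (1.1) and (1.2) as they stand.

We assume that the iterates stay in a compact convex set on which $A$ has full rank, and we prove three things.

1. Suppose that the merit function is $f+r\|h\|$ and that the steps satisfy two decrease conditions, which the Celis-Dennis-Tapia steps do. Then for an open and dense set of constraints, and for every objective, the multipliers are bounded and the algorithm is globally convergent.
2. Exceptional constraints exist. For one polynomial $h$ and every objective, the pure SQP iteration approaches a two-point cycle from an open set of pairs $(x_0,\lambda_0)$, and the usual acceptance tests pass every step. An instance is the minimization of $\|x\|^2$ over a line.
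3. If the multiplier (1.2) also enters the merit function, as in El-Alem's algorithm, failure is no longer exceptional. For a large enough initial radius it persists under all small $C^2$ perturbations of a certain constraint.

Other failures of SQP and Newton methods are known. Chamberlain (1979) produced cycles by varying the penalty weights. Wächter and Biegler (2000) and Byrd, Marazzi and Nocedal (2004) studied convergence to non-stationary points with vanishing step lengths. In our examples every step is a full Newton step, the reduced Hessian is uniformly positive definite, and the penalty parameter never decreases. The idea of interpolating a function along a self-similar cycle is borrowed from examples for line search methods; see Mascarenhas (2007) and Dai (2013). Genericity arguments in nonlinear programming go back at least to Spingarn and Rockafellar (1979).

Sections 2 and 3 describe the algorithms, and Section 4 gives the assumptions. The main results are stated in Section 5. Sections 6, 7 and 8 contain the lemmas, and Section 9 the proofs of the main results. Section 10 discusses what remains open.

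**Notation.** Norms are Euclidean unless stated otherwise, and a subscript $k$ denotes evaluation at $x_k$. A trial step is written $\hat s_k$, and an accepted one $s_k$. The normal component of $\hat s_k$ is $\hat s_k^n=(I-P_k)\hat s_k$. The decrease in the linearized infeasibility is

$$\omega_k=\|h_k\|-\|h_k+A_k^T\hat s_k\|.$$

## 2. Description of The Algorithms

We consider two algorithms that differ only in the merit function. Both use the matrix (1.1) and a radius $\Delta_k$.

**SCHEME 2.1 Computing the Trial Step**

If (QP) has a minimizer of norm at most $\Delta_k$, take it as $\hat s_k$. Otherwise let $\hat s_k$ be a global minimizer of $\nabla_xl(x_k,\lambda_k)^Ts+\frac12s^TB_ks$ subject to

$$\|s\|\le\Delta_k,\qquad \|h_k+A_k^Ts\|\le(1-\tau)\|h_k\|+\tau\|h_k+A_k^Ts_k^{cp}\|.$$

Here $0<\tau\le1$, and $s_k^{cp}$ minimizes $\|h_k+A_k^Ts\|$ along $-A_kh_k$ within the trust region. In both cases compute the trial multiplier $\hat\lambda_k$ from (1.2) with $\hat s_k$ in place of $s_k$.

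Our convergence theory uses only two properties of the step. There are constants $c_0>0$ and $\beta\in(0,1]$ such that

$$\|\hat s_k\|\le\Delta_k,\qquad \omega_k\ge c_0\min(\|h_k\|,\Delta_k), \tag{S1}$$

and, whenever $A_k^Tt=0$ and $\|\hat s_k^n+t\|\le\Delta_k$,

$$q_k(\hat s_k^n)-q_k(\hat s_k)\ge\beta\,[\,q_k(\hat s_k^n)-q_k(\hat s_k^n+t)\,]. \tag{S2}$$

Scheme 2.1 satisfies (S2) with $\beta=1$, because a tangential change of $s$ does not alter $A_k^Ts$. Under the assumptions of Section 4 it also satisfies (S1). Indeed, inequality (6.1) of El-Alem (1988), whose proof does not involve $B_k$, gives constants $b_1,b_2>0$ with

$$\|h_k\|^2-\|h_k+A_k^T\hat s_k\|^2\ge b_1^{-1}\|h_k\|\min(\Delta_k,\|h_k\|/b_2),$$

and the left side is at most $2\|h_k\|\omega_k$.

In both algorithms the predicted reduction has the form

$$Pred_k=-p_k+r_kW_k,$$

where $r_k$ is the penalty parameter.

*Algorithm AL* is El-Alem's algorithm with exact Hessians. Its merit function is $l(x,\lambda)+r\|h(x)\|^2$, and

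$$p_k=q_k(\hat s_k)-\lambda_k^Th_k+\hat\lambda_k^T(h_k+A_k^T\hat s_k),\qquad W_k=\|h_k\|^2-\|h_k+A_k^T\hat s_k\|^2.$$

*Algorithm EP* uses the exact penalty function $f(x)+r\|h(x)\|$, and

$$p_k=q_k(\hat s_k),\qquad W_k=\omega_k.$$

The actual reduction $Ared_k$ is the decrease of the merit function, with $r=r_k$, from $(x_k,\lambda_k)$ to $(x_k+\hat s_k,\hat\lambda_k)$.

**SCHEME 2.2 Updating the Penalty Parameter**

If $p_k\le\frac12r_{k-1}W_k$, set $r_k=r_{k-1}$. Otherwise set $r_k=2p_k/W_k+\rho$.

The sequence $\{r_k\}$ is therefore nondecreasing, and

$$Pred_k\ge\tfrac12r_kW_k. \tag{2.1}$$

**SCHEME 2.3 Testing the Step and Updating the Radius**

If $Ared_k<\eta_1Pred_k$, keep $x_k$ and $\lambda_k$, and choose $\Delta_{k+1}\in[\alpha_1\|\hat s_k\|,\alpha_2\|\hat s_k\|]$.

Otherwise set $x_{k+1}=x_k+\hat s_k$, $\lambda_{k+1}=\hat\lambda_k$, and

$$\Delta_{k+1}=\begin{cases}\min(\Delta_k,\alpha_3\|\hat s_k\|)&\text{if } Ared_k<\eta_2Pred_k,\\ \min(\Delta_*,\max(\Delta_k,\alpha_3\|\hat s_k\|))&\text{otherwise.}\end{cases}$$

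## 3. The Algorithms

**Step 0.** Choose $x_0$, $\lambda_0$, and constants $0<\alpha_1\le\alpha_2<1<\alpha_3$, $0<\eta_1<\eta_2<1$, $0<\Delta_0\le\Delta_*$, $\rho>0$, $0<\epsilon\le1$. Set $r_{-1}=1$ and $k=0$.

**Step 1.** If $\pi_k<\epsilon$, stop.

**Step 2.** Form $B_k$ by (1.1), and compute $\hat s_k$ and $\hat\lambda_k$ by Scheme 2.1.

**Step 3.** Apply Scheme 2.2 and then Scheme 2.3.

**Step 4.** Increase $k$ by one and return to Step 1.

## 4. The Standing Assumptions

1) A compact convex set $\Omega$ contains all $x_k$ and $x_k+\hat s_k$.

2) The functions $f$ and $h$ are of class $C^2$.

3) $A(x)$ has full column rank for every $x\in\Omega$.

These imply El-Alem's first four assumptions. His fifth, the bound on $B_k$, is not assumed. It is replaced by a condition on $h$ alone.

**Definition 4.1.** A *chain of length $N$ in $\Omega$* consists of points $x_0,\dots,x_N\in\Omega$ and vectors $\lambda_0,\dots,\lambda_N\in R^m$ with $\|\lambda_j\|\le\|\lambda_N\|=1$, such that for $0\le j<N$ and $s_j=x_{j+1}-x_j$,

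$$h(x_j)=0,\qquad A(x_j)^Ts_j=0,\qquad H(x_j,\lambda_j)s_j+A(x_j)\lambda_{j+1}=0. \tag{4.1}$$

Under assumption 3, backward induction from $\lambda_N\ne0$ shows that every $s_j$ and every $\lambda_j$ in a chain is nonzero.

For example, if the feasible set lies on a sphere, there is no chain of length 2, because a nonzero tangent step leaves the sphere. This covers orthogonality constraints.

## 5. The Global Convergence Theory

The first theorem shows that chains are the only obstacle for Algorithm EP.

**Theorem 5.1.** *Let the standing assumptions hold, and suppose that for some $N$ there is no chain of length $N$ in $\Omega$. Run Algorithm EP with Scheme 2.1, or with any steps that satisfy (S1) and (S2) and the multiplier (1.2). Then*

$$\|\lambda_k\|\le K,\qquad \|B_k\|\le K,\qquad r_k\le K$$

*for all $k$, and the algorithm stops within $K\epsilon^{-2}$ iterations. The constant $K$ depends only on $f$, $h$, $\Omega$, a bound on $\|\lambda_0\|$, and the constants of the algorithm other than $\epsilon$.*

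In particular, if the stopping test is replaced by $\pi_k=0$, then the algorithm stops or $\liminf\pi_k=0$.

The second theorem shows that almost all constraints satisfy the hypothesis.

**Theorem 5.2.** *(a) Let $h$ be of class $C^3$. For Lebesgue almost every polynomial map $p:R^n\to R^m$ of degree at most $3n+5$, the map $h+p$ has no chain of length $n+2$ in any set on which its Jacobian has full rank.*

*(b) Fix a compact convex set $\Omega$. Among the $C^2$ maps that satisfy assumption 3, those with no chain of length $n+2$ in $\Omega$ form an open and dense set in the $C^2(\Omega)$ topology.*

The condition on $h$ cannot be dropped, whatever the objective may be.

**Theorem 5.3.** *Let $0<\delta<1$ and $\bar x=(1,0,0,0)$. There is a polynomial map $h:R^4\to R^3$ whose Jacobian has full rank everywhere, whose zero set is the line through $0$ and $\bar x$, and which has the following property. For every $f\in C^2$ and every $\Gamma\ge1$ there is a nonempty open set of pairs $(x_0,\lambda_0)$ from which the pure SQP iteration satisfies, for all $k\ge0$:*

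*(a) $t^TB_kt\ge\Gamma\|t\|^2$ whenever $A_k^Tt=0$, and $\|s_k\|\le3$;*

*(b) $\|x_k-(-1)^k\bar x\|\le1/\Gamma$;*

*(c) $0<\|h_{k+1}\|\le\delta\|h_k\|$, in both the $\ell_1$ and the $\ell_2$ norm;*

*(d) $q_k(s_k)\ge\Gamma+|f_{k+1}-f_k|$ and $\lambda_k^Th_k\le0$.*

*Moreover $x_k-(-1)^k\bar x\to0$, and $\|\lambda_k\|$ tends to infinity at least geometrically.*

For $f(x)=\frac12\|x\|^2$ the only stationary point is the origin, and it satisfies the second-order sufficient conditions. Yet $\pi_k\to1$.

**Corollary 5.4.** *For small $\delta$ and large $\Gamma$, every step in Theorem 5.3 is accepted:*

*(i) by Algorithms AL and EP, with $Ared_k\ge\eta_2Pred_k$, if $\Delta_0\ge3$;*

*(ii) by the Armijo test for $f+r_k\|h\|$, in either norm, if $r_k\|h_k\|\ge q_k(s_k)$ or if $r_k$ is at least the dual norm of $\lambda_{k+1}$;*

*(iii) by any filter or funnel test that accepts a step when $q_k(s_k)>0$ and $\|h_{k+1}\|$ is below a fixed fraction of all earlier values of $\|h\|$.*

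*If $\partial f/\partial x_1$ is nonzero at both $\bar x$ and $-\bar x$, then $\pi_k$ is bounded away from zero.*

Part (iii) covers the tests of Fletcher, Leyffer and Toint (2002) and of Kiessling, Leyffer and Vanaret (2024). Since $h$ may be replaced by $h(x/t)$, a similar example exists for every $\Delta_0>0$.

Finally, genericity does not rescue Algorithm AL.

**Theorem 5.5.** *Define*

$$h(\xi,v)=(3+2\xi^2+3\xi^4)\Big(v-\frac{189\xi^2-75\xi^4+11\xi^6}{96}\Big),\qquad \Omega=[-2,2]\times[0,4].$$

*There are a $C^2(\Omega)$ neighborhood of $h$ and a nonempty open set $\mathcal U\subset\Omega$ with the following property. For every constraint $\tilde h$ in the neighborhood and every $f\in C^2$, there is $\Lambda>0$ such that Algorithm AL, started with $x_0\in\mathcal U$, $\lambda_0\le-\Lambda$ and $\Delta_0\ge3$, satisfies the standing assumptions and never stops. It takes the QP step at every iteration, and*

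$$Ared_k\ge2Pred_k>0,\qquad r_k=1,\qquad \tilde h(x_k)\ge7,\qquad|\lambda_{k+1}|\ge3|\lambda_k|.$$

## 6. The Decrease in The Model

In Sections 6 and 7 the standing assumptions hold. Unless stated otherwise, $C$, $c$, $C_1$ and $C_2$ denote positive constants that depend only on $f$, $h$, $\Omega$ and the constants of the algorithm other than $\epsilon$. The two lemmas of this section concern Algorithm EP.

**Lemma 6.1.** *At every iteration,*

$$\|\hat s_k^n\|\le C\omega_k,\qquad q_k(\hat s_k)\le q_k(\hat s_k^n)\le C(1+\|\lambda_k\|)\omega_k, \tag{6.1}$$

$$r_k\le C_2\big(1+\max_{j\le k}\|\lambda_j\|\big). \tag{6.2}$$

*Moreover,*

$$\sum_{k\text{ accepted}}Pred_k/r_k\le C. \tag{6.3}$$

**Proof.** Since $\omega_k\ge0$, we have $\|A_k^T\hat s_k\|\le2\|h_k\|$. Hence $\|\hat s_k^n\|\le\min(\Delta_k,C\|h_k\|)$, and (S1) gives the first inequality in (6.1). The second is (S2) with $t=0$. The third follows from $\|B_k\|\le C(1+\|\lambda_k\|)$ and $\|\hat s_k^n\|\le\Delta_*$.

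If $\omega_k=0$, then (6.1) shows that $r_k=r_{k-1}$, so Scheme 2.2 is well defined. Inserting (6.1) in that scheme gives (6.2).

For (6.3) we rescale the merit function, as in Byrd, Gilbert and Nocedal (2000). Let

$$\Psi_k=(f_k-\min_\Omega f)/r_{k-1}+\|h_k\|.$$

Then $\Psi_k\ge0$ and $\Psi_0\le C$. Because $r_k\ge r_{k-1}$, the sequence $\{\Psi_k\}$ is nonincreasing, and an accepted step reduces it by at least $\eta_1Pred_k/r_k$. ∎

**Lemma 6.2.** *If $\|\lambda_k\|\le K$, then $Pred_k\ge c\,\pi_k\min(\pi_k,\Delta_k)$, where $c$ also depends on $K$.*

**Proof.** Put $\mu=\min(\pi_k,\Delta_k)$, and let $\gamma>0$ be a small constant. If $\omega_k\ge\gamma\mu$, the claim follows from (2.1), since $r_k\ge1$ and $\pi$ is bounded on $\Omega$.

Suppose that $\omega_k<\gamma\mu$. For small $\gamma$, (S1) and (6.1) give

$$\|h_k\|\le\pi_k/4,\qquad\|\hat s_k^n\|\le\Delta_k/2,\qquad\|B_k\hat s_k^n\|\le\pi_k/4.$$

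Thus $g=P_k(\nabla f_k+B_k\hat s_k^n)$ has norm at least $\pi_k/2$. In (S2), take $t$ along $-g$ with length $\frac12\min(\Delta_k,\pi_k/(1+\|B_k\|))$. This gives

$$q_k(\hat s_k^n)-q_k(\hat s_k)\ge\beta\pi_k\|t\|/4\ge c\,\pi_k\mu.$$

On the other hand $-q_k(\hat s_k)\le Pred_k$. By (6.1) and (2.1), $q_k(\hat s_k^n)$ is also at most a constant multiple of $Pred_k$. The claim follows. ∎

In particular, $Pred_k>0$ at every iteration at which Algorithm EP does not stop.

## 7. The Behavior of The Multipliers

At an accepted step, (1.1) and (1.2) give

$$\|\lambda_{k+1}\|\le C+C\|\lambda_k\|\,\|s_k\|,\qquad\text{and so}\qquad1+\|\lambda_{k+1}\|\le C_1(1+\|\lambda_k\|), \tag{7.1}$$

with $C_1\ge1$. Large multipliers can therefore be sustained only by long steps. The next lemma shows that, in the absence of chains, one of these steps must start far from feasibility or predict a very large decrease.

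Call a sequence of steps *admissible* if it stays in $\Omega$ and each step satisfies $x_{j+1}=x_j+s_j$, (1.1), (1.2), (S2), $\omega_j\ge0$ and $\|s_j\|\le\Delta_j\le\Delta_*$.

**Lemma 7.1.** *Suppose that there is no chain of length $N$ in $\Omega$. Then there is $\delta\in(0,1]$ with the following property. If $s_0,\dots,s_{N-1}$ is admissible and*

$$L=\|\lambda_N\|=\max_{j\le N}\|\lambda_j\|\ge1/\delta,$$

*then for some $j<N$ we have $\|s_j\|\ge\delta$ and either $\|h(x_j)\|\ge\delta$ or $q_j(s_j)\le-\delta L$.*

**Proof.** Otherwise there are counterexamples with $\delta\to0$, and hence with $L\to\infty$. After passing to a subsequence,

$$x_j\to\bar x_j,\qquad s_j\to\bar s_j,\qquad\Delta_j\to\bar\Delta_j,\qquad\lambda_j/L\to\bar\lambda_j,$$

where $\|\bar\lambda_j\|\le\|\bar\lambda_N\|=1$. Write $\bar A_j=A(\bar x_j)$ and $\bar H_j=H(\bar x_j,\bar\lambda_j)$. Then $B_j/L\to\bar H_j$. Dividing (1.2) by $L$, we obtain

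$$\bar A_j^T(\bar H_j\bar s_j+\bar A_j\bar\lambda_{j+1})=0. \tag{7.2}$$

Since $\bar\lambda_N\ne0$, backward induction shows that $\bar s_j\ne0$ and $\bar\lambda_j\ne0$ for all $j<N$. In particular $\bar\Delta_j>0$, and eventually $\|s_j\|\ge\delta$ for every $j$. As the conclusion of the lemma fails, we must then have

$$\|h(x_j)\|<\delta,\qquad q_j(s_j)>-\delta L\qquad(0\le j<N).$$

It follows that $h(\bar x_j)=0$. From $\|A_j^Ts_j\|\le2\|h(x_j)\|$ we get $\bar A_j^T\bar s_j=0$ and $s_j^n\to0$. Therefore

$$-\delta<q_j(s_j)/L\le q_j(s_j^n)/L\to0,$$

which gives $\bar s_j^T\bar H_j\bar s_j=0$.

Now let $\bar A_j^Tt=0$ and $\|t\|<\bar\Delta_j$. Apply (S2) to $P(x_j)t$, divide by $L$, and take the limit. The result is $t^T\bar H_jt\ge0$. Thus $\bar H_j$ is positive semidefinite on the null space of $\bar A_j^T$, and its quadratic form vanishes at the vector $\bar s_j$ of that space. Hence $P(\bar x_j)\bar H_j\bar s_j=0$.

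Together with (7.2), this gives $\bar H_j\bar s_j+\bar A_j\bar\lambda_{j+1}=0$. The limits therefore form a chain, which is a contradiction. ∎

The lemma does not refer to a merit function, so it also applies to other acceptance tests.

**Corollary 7.2.** *Suppose that there is no chain of length $N$ in $\Omega$. If an infinite admissible sequence has $h_k\to0$ and $q_k(s_k)$ bounded below, then its multipliers are bounded.*

**Proof.** Otherwise there are arbitrarily large $k$ for which $\|\lambda_k\|=\max_{j\le k}\|\lambda_j\|$ is arbitrarily large. The $N$ preceding steps then contradict Lemma 7.1. ∎

The funnel tests of Kiessling, Leyffer and Vanaret (2024) enforce both hypotheses. They force $h_k\to0$, and they accept a step only if $-q_k(s_k)$ is at most a fixed multiple of $f_k-f_{k+1}$ or of $\|h_k\|_1^2$. The corollary thus covers these tests when the steps are admissible and no restoration phase intervenes.

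**Lemma 7.3.** *Under the hypotheses of Theorem 5.1, the multipliers are bounded by a constant with the dependence stated there.*

**Proof.** Rejected steps do not change the multiplier, and the accepted steps form an admissible sequence. Call an accepted step a *record* if it produces a multiplier whose norm $L$ exceeds $1/\delta$ and all earlier multiplier norms.

Consider a record that is preceded by at least $N-1$ accepted steps. Apply Lemma 7.1 to the $N$ accepted steps that end with it. One of these, taken at iteration $k$, has $\Delta_k\ge\|s_k\|\ge\delta$ and falls under one of two cases.

If $\|h_k\|\ge\delta$, then (2.1) and (S1) give $Pred_k/r_k\ge c_0\delta/2$.

If $q_k(s_k)\le-\delta L$, then $Pred_k\ge\delta L$. Also $r_k\le2C_2L$ by (6.2), so $Pred_k/r_k\ge\delta/(2C_2)$.

By (6.3), the number of such iterations $k$ is bounded by a constant. Each of them serves at most $N$ records. Hence the total number of records is bounded by a constant $J$. By (7.1),

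$$1+\|\lambda_k\|\le C_1^{J}\,\big(1+\max(\|\lambda_0\|,1/\delta)\big)\quad\text{for all }k.\qquad∎$$

## 8. The Iteration for Large Multipliers

When $\lambda_k$ is large, the objective is only a small perturbation of (QP). This section gives two examples in which the limiting iteration has an attracting cycle.

We use a standard fact. Let $T$ be continuously differentiable near a fixed point $y_*$, and let the spectral radius of $T'(y_*)$ be less than one. Then there are a norm $|\cdot|$ and a number $\vartheta<1$ such that

$$|T(y)-y_*|\le\vartheta\,|y-y_*| \tag{8.1}$$

on every sufficiently small closed ball about $y_*$ in that norm.

### The example in four variables

In this example $h_i$ and $\lambda_i$ denote components. Let $x=(\xi,z,v,w)$ and

$$h_1=w+\xi v+\kappa(\xi)z^2,\qquad h_2=v+g(\xi)h_1,\qquad h_3=\chi(\xi)z. \tag{8.2}$$

The three polynomials depend on a small parameter $a\in(0,1)$. We take

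$$\chi=1+\frac a4(\xi^2-1),\qquad g=\frac{35\xi-35\xi^3+21\xi^5-5\xi^7}{32a^2}.$$

Thus $g(\pm1)=\pm1/(2a^2)$, and $g'$ is a multiple of $(1-\xi^2)^3$. The polynomial $\kappa$ is the odd Hermite interpolant of degree at most seven with

$$\kappa(1)=3,\qquad\kappa'(1)=\kappa_1,\qquad\kappa''(1)=\kappa_2,\qquad\kappa'''(1)=-\tfrac32,$$

where

$$\kappa_1=-1+\tfrac32a-\tfrac14a^2,\qquad\kappa_2=-\kappa_1(1-2a)+\tfrac32a(1-a)-\tfrac14a^2(3-2a).$$

The determinant of $\partial h/\partial(z,v,w)$ is $\pm\chi\ne0$, and the feasible set is the $\xi$-axis.

Put $\sigma=\lambda_1+g(\xi)\lambda_2$ and $D=\sigma z^2$. We use the scaled variables

$$y=(\xi,V,F,U,M)=\Big(\xi,\ \frac v{z^2},\ \frac{h_1}{z^2},\ \frac{\lambda_2}{\sigma},\ \frac{\lambda_3\chi}{\sigma z}\Big).$$

For $z\ne0$ and $\sigma\ne0$, the triple $(y,z,\sigma)$ is a smooth system of coordinates for $(x,\lambda)$.

Let $R$ be the reflection that changes the signs of $\xi$, $w$ and $\lambda_1$. It changes the sign of $h_1$ and preserves $h_2$, $h_3$ and $\lambda^Th$. It therefore carries SQP steps for $f$ to SQP steps for $f\circ R$. It sends $\sigma$ to $-\sigma$ and $y$ to $(-\xi,V,-F,-U,-M)$.

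With $\theta=-u\chi'/\chi$, define the following quadratic in $u$:

$$\begin{aligned}Q(u)={}&-u(V+g'Fu)+\tfrac12\kappa''u^2-2\kappa'u(1-\theta)+\kappa(1-\theta)^2\\&+UF\big(\tfrac12g''u^2-g'u\big)+M\big(\tfrac12(\chi''/\chi)u^2+\theta(1-\theta)\big).\end{aligned}$$

Let $u=u(y)$ be its critical point. A superscript $+$ on $\kappa$, $g$ or $\chi$ denotes evaluation at $\xi+u$. Put $\gamma=-u(g^+-g+Ug')$, and define $T=(T_\xi,T_V,T_F,T_U,T_M)$ by

$$T_\xi=-\xi-u,\qquad T_V=-\frac{g'Fu}{\theta^2},\qquad T_U=\frac u\gamma,$$

$$T_F=-\frac{\kappa^+\theta^2+\kappa(1-2\theta)-\kappa'u-u(V+g'Fu)}{\theta^2},$$

$$T_M=-\frac{\chi^+}{\chi}\cdot\frac{2\kappa(1-\theta)-2\kappa'u+M\theta}{\gamma\theta}.$$

**Lemma 8.1.** *For all small $a>0$, the point*

$$y_*=(1,\,0,\,F_*,\,a^2,\,a),\qquad F_*=-(1-3a-\tfrac72a^2)/a^2,$$

*is a fixed point of $T$, and $T'(y_*)$ has spectral radius less than one. At $y_*$ we have*

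$$u=-2,\qquad\theta=a,\qquad-\gamma\theta^2=2,\qquad Q(u)=1,\qquad Q''>0,\qquad F+UV+M<0.$$

**Proof.** At $\xi=1$ we have $\chi=1$, $\chi'=\chi''=a/2$ and $g'=g''=0$. So at $y_*$,

$$Q'(-2)=-2\kappa_2-2\kappa_1(1-2a)+3a(1-a)-\tfrac12a^2(3-2a)=0,$$

$$Q(-2)=2\kappa_1+3(1-a)+\tfrac12a^2=1,\qquad Q''=1+O(a).$$

Hence $u=-2$, $\theta=a$ and $\gamma=-2/a^2$. Using $\kappa^+=-3$, $\chi^+=1$ and $6(1-a)+4\kappa_1+a^2=2$, we find $T(y_*)=y_*$. Also $F_*+a<0$ for small $a$.

The functions $g'$, $g''$ and $g'''$ vanish at $\pm1$. Therefore $T'(y_*)$ is unchanged if we set $g'=g''=0$ and $g^+-g=-1/a^2$ throughout. After this simplification, $T_V$ and $T_U$ are constant, and no component depends on $F$ or $U$. The nonzero eigenvalues are thus those of the block

$$\partial(T_\xi,T_M)/\partial(\xi,M),$$

evaluated with $V=0$. The simplified last component is

$$T_M=\frac{2a\chi^+\,[\,2\kappa(1-\theta)-2\kappa'u+M\theta\,]}{\xi u^2}.$$

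The simplified $T_\xi$ and $T_M$ are smooth functions of $(\xi,M,a)$ near $(1,0,0)$. At $a=0$ we have $T_M\equiv0$ and $u=2\kappa'/\kappa''$. So at $(1,0,0)$,

$$\frac{\partial T_\xi}{\partial M}=0,\qquad\frac{\partial T_\xi}{\partial\xi}=-3+\frac{2\kappa'\kappa'''}{(\kappa'')^2}=0.$$

The block therefore tends to zero as $a\to0$. ∎

**Lemma 8.2.** *Fix $a$ as in Lemma 8.1, and fix $f\in C^2$. Let $y$ be near $y_*$, let $0<z\le1$, and let $D$ be large. Then (QP) has a unique minimizer $s$, its reduced Hessian is at least $cD$, and*

$$q(s)=D\,Q(u(y))+O(1).$$

*After one pure SQP step followed by the reflection $R$, the new values satisfy*

$$y^{new}=T(y)+O(1/D),\qquad z^{new}/z=\theta+O(1/D),\qquad D^{new}/D=-\gamma\theta^2+O(1/D).$$

*The constants are independent of $y$, $z$ and $D$.*

**Proof.** Write $s=(u,s_z,s_v,s_w)$, with $u$ arbitrary for the moment. The linearized constraints are equivalent to

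$$\nabla h_1^Ts=-h_1,\qquad s_v=-v-g'h_1u,\qquad s_z=-(1-\theta)z. \tag{8.3}$$

They describe a line $s(u)$ on which $s_z$, $s_v$ and $s_w$ are affine in $u$ with coefficients $O(z)$. On this line, differentiation of (8.2) gives

$$\begin{aligned}\tfrac12s^THs={}&\sigma\big[us_v+\tfrac12\kappa''z^2u^2+2\kappa'zus_z+\kappa s_z^2\big]\\&+\lambda_2h_1\big(\tfrac12g''u^2-g'u\big)+\lambda_3\big(\tfrac12\chi''zu^2+\chi'us_z\big)\;=\;D\,Q(u).\end{aligned}$$

The remaining part of $q(s(u))$ comes from $f$. It is a quadratic in $u$ with bounded coefficients. The claims about (QP) follow, and the minimizer has $u=u(y)+O(1/D)$.

Let a superscript $+$ now denote values after the step and before the reflection. By (8.3),

$$z^+=\theta z,\qquad v^+=-g'h_1u.$$

Since $h_1+\nabla h_1^Ts=0$, the new value of $h_1$ is its Taylor remainder:

$$h_1^+=us_v+z^2\big[\kappa^+\theta^2+\kappa(1-2\theta)-\kappa'u\big].$$

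The new multiplier satisfies $Hs+A\lambda^+=-\nabla f-\nabla^2f\,s=O(1)$. Put $\zeta=\lambda_1^++g\lambda_2^++\lambda_2g'u$. The $w$, $v$ and $z$ components of this equation are

$$\zeta=O(1),\qquad\sigma u+\xi\zeta+\lambda_2^+=O(1),$$

$$2\sigma(\kappa'zu+\kappa s_z)+2\kappa z\zeta+\lambda_3\chi'u+\lambda_3^+\chi=O(1).$$

Consequently,

$$\lambda_2^+=-\sigma u+O(1),\qquad\sigma^+=\zeta-\lambda_2g'u+(g^+-g)\lambda_2^+=\gamma\sigma+O(1),$$

$$\lambda_3^+\chi=\sigma z\,\big[2\kappa(1-\theta)-2\kappa'u+M\theta\big]+O(1).$$

Now form the scaled variables and apply $R$. Both $1/\sigma$ and $1/(\sigma z)$ are at most $1/D$, and $\gamma$ and $\theta$ are bounded away from zero. This gives the stated formulas. ∎

### The example in two variables

Write the constraint of Theorem 5.5 as $h=\varphi(\xi)Y$, where $Y=v-\psi(\xi)$ and

$$\varphi=3+2\xi^2+3\xi^4,\qquad\psi=(189\xi^2-75\xi^4+11\xi^6)/96.$$

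Then $\partial h/\partial v=\varphi>0$, and $h$ is even in $\xi$.

**Lemma 8.3.** *Let $f=0$ and $\lambda<0$. The points $x_\pm=(\pm1,221/96)$ form a cycle of the pure SQP iteration. At both points the reduced Hessian is positive, and*

$$h=8,\qquad\|s\|=2,\qquad\lambda^+=4\lambda,\qquad q(s)=16\lambda.$$

*There are arbitrarily small compact neighborhoods $\mathcal B_\pm$ of $x_\pm$, independent of $\lambda$, such that the step maps each into the interior of the other.*

**Proof.** Put $\ell=\varphi'/\varphi$ and $E=\varphi''/\varphi-2\ell^2$. For $s=(u,s_v)$, the linearized constraint is $s_v-\psi'u=-Y(1+\ell u)$. On this line,

$$q(s)=\lambda\varphi\,\big[\tfrac12(EY-\psi'')u^2-\ell Yu\big].$$

The critical point and the new values are

$$u=\frac{\ell Y}{EY-\psi''},\qquad Y^+=-\ell Yu-\psi(\xi+u)+\psi(\xi)+\psi'(\xi)u,\qquad\lambda^+=-\ell u\lambda.$$

The last formula is the $v$ component of $Hs+A\lambda^+=0$.

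At $x_+$ we have $\xi=Y=1$ and

$$\varphi=8,\quad\ell=2,\quad\ell'=1,\quad E=-3,\quad E'=-9,\quad\psi'=\tfrac32,\quad\psi''=-2,\quad\psi'''=-5.$$

Thus $EY-\psi''=-1$, so $q$ is strictly convex in $u$. Also $u=-2$ and $Y^+=1$, and the stated values follow.

Differentiating at this point, we get

$$du=7\,d\xi+4\,dY,\qquad dY^+=9\,d\xi+4\,dY+du.$$

The map $(\xi,Y)\mapsto(-\xi-u,Y^+)$ therefore has the fixed point $(1,1)$, with Jacobian

$$\begin{pmatrix}-8&-4\\16&8\end{pmatrix}.$$

This matrix is nilpotent. Let $\mathcal B_+$ correspond to a small ball on which (8.1) holds, and let $\mathcal B_-$ be its mirror image under $\xi\mapsto-\xi$. ∎

## 9. Proofs of The Main Results

**Proof of Theorem 5.1.** Lemma 7.3 bounds $\lambda_k$. The bounds on $B_k$ and $r_k$ follow from (1.1) and (6.2). In the rest of the proof, constants may depend on these bounds.

Taylor's theorem gives $|Ared_k-Pred_k|\le C\|\hat s_k\|^2$. Before termination, Lemma 6.2 gives $Pred_k\ge c\,\epsilon\min(\epsilon,\Delta_k)$.

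If $Ared_k<\eta_2Pred_k$, it follows that

$$C\|\hat s_k\|^2\ge(1-\eta_2)\,c\,\epsilon\min(\epsilon,\|\hat s_k\|).$$

Here $\hat s_k\ne0$, because $Pred_k>0$. Hence $\|\hat s_k\|\ge c'\epsilon$ for a constant $c'>0$. In all other iterations the radius does not decrease. Scheme 2.3 therefore gives

$$\Delta_k\ge\min(\Delta_0,\alpha_1c'\epsilon)\ge c''\epsilon.$$

Every accepted step now has $Pred_k/r_k$ at least a constant multiple of $\epsilon^2$. By (6.3), there are $O(\epsilon^{-2})$ accepted steps.

After $S$ accepted and $S'$ rejected steps we have $c''\epsilon\le\Delta_0\alpha_3^{S}\alpha_2^{S'}$. So $S'=O(1+S+\log(1/\epsilon))$, and the bound on the total number of iterations follows. ∎

**Proof of Theorem 5.2.** (a) Let $N=n+2$, and let $\mathcal P$ be the space of polynomial maps of degree at most $3N-1=3n+5$.

For fixed $j$, the $n+2m$ left sides in (4.1) depend linearly on the value and the first two derivatives of $h$ at $x_j$. This linear map is onto when $s_j\ne0$ and $\lambda_j\ne0$. To see this, choose $h(x_j)$ to fit the first group of components and $A(x_j)$ to fit the second. Then fit the third by choosing the symmetric matrix $\nabla^2h_i(x_j)$ for an index $i$ at which $\lambda_j$ has a nonzero entry.

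An element of $\mathcal P$ can be given arbitrary derivatives up to order two at any $N$ or fewer distinct points. Indeed, for each point multiply a suitable quadratic by the cubes of affine functions that vanish at the other points but not at this one, and add the results.

Consider two kinds of system for the constraint $h+p$. In both we require $s_j\ne0$ and $\lambda_j\ne0$ in every equation, and we do not normalize the multipliers.

*Paths.* Impose (4.1) for $0\le j<N$, with $x_0,\dots,x_{N-1}$ distinct. There are $(N+1)(n+m)$ unknowns and $N(n+2m)$ equations. The first number minus the second is $n+m-Nm<0$.

*Loops.* For $2\le d<N$, impose (4.1) for $0\le j<d$, with $x_0,\dots,x_{d-1}$ distinct and $x_d=x_0$. We do not require $\lambda_d=\lambda_0$. There are $dn+(d+1)m$ unknowns and $d(n+2m)$ equations. The difference is $m-dm<0$.

In each case the unknowns range over an open set. The left sides are $C^1$ functions of the unknowns and of $p$, and their derivative with respect to $p$ is onto. The solutions, with $p$ included as a variable, therefore form a $C^1$ manifold of dimension less than $\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. So for almost every $p$, none of these finitely many systems has a solution.

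Now take a chain of length $N$ in a set where the Jacobian of $h+p$ has full rank. All its $s_j$ and $\lambda_j$ are nonzero. If $x_0,\dots,x_{N-1}$ are distinct, it is a path. Otherwise choose $i<i'<N$ with $x_i=x_{i'}$ and $i'-i$ minimal. Since $s_i\ne0$, we have $i'-i\ge2$, and this segment is a loop. This proves (a).

(b) Polynomials are dense in the $C^2(\Omega)$ topology, and assumption 3 is an open condition. Density therefore follows from (a).

For openness, suppose that a sequence of maps converges to $h$ in $C^2(\Omega)$ and that each has a chain of length $N$. The points and multipliers of these chains lie in a compact set. The limit of a convergent subsequence is a chain for $h$. ∎

**Proof of Theorem 5.3.** Use (8.2), with $a$ small enough for Lemma 8.1 and with $2a\le\delta$. Choose a small closed ball $\mathcal B$ about $y_*$ on which (8.1) holds, then a small $\bar z>0$, and then a large $\bar D$. The set

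$$\mathcal O=\{(x,\lambda):\ y\in\operatorname{int}\mathcal B,\ \ 0<z<\bar z,\ \ D>\bar D\}$$

is open and nonempty.

Apply Lemma 8.2 to both $f$ and $f\circ R$. By Lemma 8.1 and (8.1), one step followed by $R$ maps $\mathcal O$ into itself, with

$$0<z^{new}\le\tfrac32az,\qquad D^{new}\ge\tfrac32D,\qquad|y^{new}-y_*|\le\vartheta|y-y_*|+C/D.$$

Thus, if the iteration starts in $\mathcal O$, its $k$th iterate reflected $k$ times lies in $\mathcal O$. Along these reflected iterates $z\to0$, $y\to y_*$, and $D$ grows geometrically. Since $\|\lambda\|\ge c\,\sigma\ge cD$, the multipliers grow at least geometrically.

On $\mathcal O$ we have

$$x=(\xi,0,0,0)+O(z),\qquad h=(O(z^2),\,O(z^2),\,\chi z).$$

These relations give (b), (c), the bound $\|s_k\|\le3$, and the convergence of $x_k-(-1)^k\bar x$ to zero.

The reduced Hessian is at least $cD$, and $q(s)\ge D/2$, while $f$ is bounded along the iterates. Finally,

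$$\lambda^Th=\sigma h_1+\lambda_2v+\lambda_3h_3=D\,(F+UV+M)<0.$$

Taking $\bar D$ large gives (a) and (d). ∎

**Proof of Corollary 5.4.** (i) As long as $\Delta_k\ge3$, Scheme 2.1 returns the QP step, and $h_k+A_k^Ts_k=0$. For Algorithm EP, parts (c) and (d) of Theorem 5.3 and (2.1) give

$$Ared_k-Pred_k=q_k(s_k)+f_k-f_{k+1}-r_k\|h_{k+1}\|\ge-\delta r_k\|h_k\|\ge-2\delta\,Pred_k.$$

For Algorithm AL they give

$$Ared_k-Pred_k=q_k(s_k)+f_k-f_{k+1}-\lambda_{k+1}^Th_{k+1}-r_k\|h_{k+1}\|^2\ge-2\delta^2Pred_k.$$

If $2\delta\le1-\eta_2$, the step is accepted and the radius does not decrease. The claim follows by induction.

(ii) By (b), $|f_{k+1}-f_k|$ and $|\nabla f_k^Ts_k|$ are bounded by a constant $C$ independent of $\Gamma$. Take $\Gamma\ge C$. The optimality conditions of (QP) give

$$\lambda_{k+1}^Th_k=2q_k(s_k)-\nabla f_k^Ts_k\ge q_k(s_k).$$

So either hypothesis on $r_k$ implies $r_k\|h_k\|\ge\Gamma$. The Armijo test with parameter $\eta\in(0,1)$ is

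$$f_{k+1}-f_k+r_k(\|h_{k+1}\|-\|h_k\|)\le\eta\,(\nabla f_k^Ts_k-r_k\|h_k\|).$$

It holds when $\delta<1-\eta$ and $(1-\eta-\delta)\Gamma\ge2C$.

(iii) This is immediate from (c) and (d).

The last statement follows from (b), because $\pi$ is continuous and $\pi(\pm\bar x)=|\partial f/\partial x_1(\pm\bar x)|$. ∎

**Proof of Theorem 5.5.** Take small neighborhoods $\mathcal B_\pm\subset\Omega$ from Lemma 8.3, and let $\mathcal U$ be the interior of $\mathcal B_+$. Every $\tilde h$ close to $h$ satisfies assumption 3 on $\Omega$.

For $\lambda<0$, divide the objective of (QP) by $|\lambda|$. The data of the subproblem are then

$$\tilde h(x),\qquad\nabla\tilde h(x),\qquad\nabla f(x)/|\lambda|,\qquad-\nabla^2\tilde h(x)+\nabla^2f(x)/|\lambda|.$$

Near the nondegenerate subproblems of Lemma 8.3, the step, the ratio $\lambda^+/\lambda$ and the value $q(s)/|\lambda|$ depend continuously on these data.

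Hence there is a $C^2(\Omega)$ neighborhood of $h$, independent of $f$, such that the following holds once $|\lambda|$ is large. The QP step maps each of $\mathcal B_\pm$ into the other, and the quantities $\tilde h$, $\|s\|$, $\lambda^+/\lambda$ and $q(s)/|\lambda|$ are close to $8$, $2$, $4$ and $-16$. The errors can be made as small as we like by the choice of the neighborhoods and of $\Lambda$. These conditions persist by induction, since $|\lambda|$ increases.

Now $p_k=q_k(s_k)-\lambda_k\tilde h_k$ is close to $-8|\lambda_k|$, in the relative sense. It is negative, so $r_k=1$ for all $k$. We obtain

$$Pred_k=-p_k+\tilde h_k^2,\qquad Ared_k=\lambda_k\tilde h_k-\lambda_{k+1}\tilde h_{k+1}+O(1).$$

Thus $Pred_k/|\lambda_k|$ is close to $8$, and $Ared_k/|\lambda_k|$ is close to $24$. Every step is accepted with $Ared_k\ge2Pred_k$, and the radius never decreases. Since $\pi_k\ge7>\epsilon$, the algorithm never stops. ∎

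## 10. Concluding Remarks

For exact Hessians and the multiplier (1.2), the boundedness assumption of the classical theory does not follow from smoothness, compactness and regularity. Whether it can be removed for generic constraints depends on the merit function. The augmented Lagrangian is linear in $\lambda$, and in Theorem 5.5 it counts the growth of the multiplier as progress. The exact penalty function does not, and a failure then requires chains of every length.

The examples start from large multipliers, but this is not essential. Algorithm AL is unchanged when $f$ is replaced by $f+\lambda_0^Th$ and all multipliers are shifted by $-\lambda_0$. So it also fails from a zero initial multiplier, for the shifted objective.

In Theorem 5.3, one may similarly use any prescribed initial multiplier $\tilde\lambda_0$, such as zero or the least-squares estimate. Modify $f$ in a small ball about $x_0$ that misses the feasible set and the later iterates. Keep its value and gradient at $x_0$, and add $H(x_0,\lambda_0-\tilde\lambda_0)$ to its Hessian there. The first subproblem, and hence the rest of the run, is unchanged.

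By (7.1), the multipliers are bounded whenever the accepted steps tend to zero. Under the standing assumptions, divergent multipliers can therefore occur only when the iterates fail to converge. They are also excluded when $\Delta_*$ is small enough, but the threshold depends on the derivatives of $h$.

Several questions remain. Theorem 5.1 does not cover inequality constraints, second-order corrections, or steps that give only Cauchy decrease in the tangent space. Constraints with a fixed sparsity pattern need not be generic in the sense of Theorem 5.2, and for them the absence of chains must be checked separately. Finally, we do not know whether Corollary 7.2 has an analogue for filter methods in which the infeasibility tends to zero only along a subsequence.
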